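# Sums of θ-up-concave functions: Optimal Approximation Beyond a Single Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedramfar and Aggarwal maximize $\gamma$-weakly $\theta$-up-concave functions with a coefficient that depends on a geometric ratio $\kappa$ of the feasible set. They treat sums of functions with different scalings by multiplying the scalings. We determine how far these guarantees can be improved. For a sum of $m$ functions whose scalings are $\sigma$-th powers of known monotone norms, the best coefficient attainable with polynomially many queries has order $\gamma\max\{\kappa^\sigma,m^{-\nu}\}$, where $\nu=\min\{\sigma/(1+\sigma),1/2\}$. The geometric ratio, which can be removed for one scaling, is therefore necessary for sums of many. The lower bound is unconditional. It holds over uniform matroids, with a logarithmic loss when $\sigma\ge1$. The matching algorithm works online with one stochastic gradient per round, and its starting points come from a stable lottery. We also show that the best upper-linearization constant has order $\max\{\kappa^\sigma,m^{-\sigma}\}$, so a single linearization loses a polynomial factor.

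## 1 Introduction

A budget is often shared by several audiences, each with its own measure of exposure and its own slow start. This leads to the problem $\max_{x\in\mathcal K}f(x)$, where $\mathcal K$ is convex and $f=f_1+\dots+f_m$. The marginal gains of $f_j$ may grow with a norm $N_j(x)$ that is specific to the $j$-th term. We ask for the largest $\alpha$ such that polynomially many queries find a point of value at least $\alpha$ times the optimum.

Two models allow marginal gains to grow with one notion of size. Ghadiri, Santiago and Shepherd [4] introduced one-sided smooth (OSS) functions. They obtained a coefficient independent of the down-closed feasible polytope by starting continuous greedy away from the origin. Pedramfar and Aggarwal [10] introduced the larger class of $\gamma$-weakly $\theta$-up-concave functions and proved that it is upper-linearizable. For $\theta=N^\sigma$, their coefficient is
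$$1-\exp\Big(-\frac{\gamma\kappa^\sigma}{\sigma+1}\Big),\tag{1}$$
where $\kappa$ is a geometric ratio of $\mathcal K$ in the norm $N$. They leave the tightness of their coefficients open.

They also observe that a sum of functions with scalings $\theta_1,\dots,\theta_m$ is up-concave for the product scaling [10, Appendix D]. The resulting coefficient can be exponentially small in $m$. Adding the $m$ linearizations instead preserves (1), with $\kappa$ the smallest of the $m$ ratios. However, $\kappa$ can be arbitrarily small, even for a cardinality constraint, and no starting point need be large in all the norms.

We show that the optimal coefficient for such sums has order $\gamma\mu(\kappa,m)$, where
$$\mu(\kappa,m)=\max\{\kappa^\sigma,\ m^{-\nu}\},\qquad \nu=\min\Big\{\frac{\sigma}{1+\sigma},\ \frac12\Big\}.\tag{2}$$
The hidden constants depend on $\sigma$ and on the degree of the polynomial query budget. Thus (1) is optimal up to a constant factor when $m\ge\kappa^{-\sigma/\nu}$, and it can be improved to order $\gamma m^{-\nu}$ otherwise.

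We make four contributions.

- **A lower bound.** Polynomially many queries give coefficient $O(\gamma\mu)$ at best. Improving the exponent $\nu$ takes $\exp(m^{\Omega(1)})$ queries, already over uniform matroids (Theorem 1).
- **A matching algorithm.** Coefficient $\gamma\mu/(6\cdot5^\sigma)$ is attainable offline, and online with $O(\sqrt T)$ regret (Theorem 2). The algorithm is efficient for weighted $\ell_1$ norms and $\sigma\le1$. In the other cases we bound its queries but not its preprocessing time.
- **Other oracle models.** For fixed $\gamma$, the lower bound survives when each summand can be queried anywhere in the cube (Theorem 3). If $\mathcal K$ is accessible only through oracles, the optimal exponent for weighted $\ell_1$ norms is $\sigma/(1+\sigma)$ for every $\sigma$ (Propositions 1 and 2).
- **The limit of upper-linearization.** For fixed $\gamma$, the best linearization constant has order $\max\{\kappa^\sigma,m^{-\sigma}\}$ (Proposition 3). Its exponent $\sigma$ always exceeds $\nu$.

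## 2 Background and Notation

Throughout, $\mathcal K\subseteq[0,1]^d$ is closed and convex, $0\in\mathcal K$, and $\mathcal K\neq\{0\}$. Its Euclidean diameter is $D$, and $\mathrm{OPT}(f)=\max_{\mathcal K}f$. Vector inequalities and the maximum $x\vee y$ are coordinate-wise, and $x(S)=\sum_{i\in S}x_i$. The *down-closure* of a set consists of the nonnegative points below one of its points. As in [10], $\mathcal K^*$ is the closed convex hull of the coordinate-wise maximal points of $\mathcal K$.

Let $\gamma\in(0,1]$, and let $\theta\ge0$ be continuous, monotone, and positive away from the origin. The class $\mathcal F_{\gamma,\theta}$ of [10] consists of the nonnegative monotone $C^1$ functions on $[0,1]^d$ with
$$\frac{\gamma\theta(x)}{\theta(y)}\langle\nabla f(y),y-x\rangle\le f(y)-f(x)\le\frac{\theta(y)}{\gamma\theta(x)}\langle\nabla f(x),y-x\rangle\qquad(y\ge x\ne0).\tag{3}$$
For constant $\theta$ we write $\mathcal F_\gamma$. Each $\mathcal F_{\gamma,\theta}$ is a convex cone. It contains $\mathcal F_1$, whose members are the nonnegative monotone $C^1$ functions that are concave along nonnegative directions.

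A class is *upper-linearizable* with constant $\alpha$ [9] if there are $\beta>0$ and maps $\mathfrak g$ and $h:\mathcal K\to\mathcal K$ such that all its members satisfy
$$\alpha f(y)-f(h(x))\le\beta\langle\mathfrak g(f,x),y-x\rangle\qquad(x,y\in\mathcal K).\tag{4}$$

Unless stated otherwise, an algorithm knows $\mathcal K$ and the function class, and it queries $f$ at points of $\mathcal K$, as in [10]. Our algorithms use a stochastic gradient oracle that is conditionally unbiased and bounded in Euclidean norm by $B>0$. Our lower bounds allow exact values and gradients, randomization, and unlimited computation.

In the online problem, an oblivious adversary fixes $f^1,\dots,f^T$. The $\alpha$-regret of actions $z_1,\dots,z_T$ is $\alpha\max_{y\in\mathcal K}\sum_tf^t(y)-\mathbb E\sum_tf^t(z_t)$.

## 3 Sums of γ-Weakly θ-Up-Concave Functions

Fix $\sigma>0$ and put $\bar\sigma=\min\{\sigma,1\}$, so that $\nu=\bar\sigma/(1+\bar\sigma)$.

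**Definition 1.** An *instance* consists of $\mathcal K$ and norms $N_1,\dots,N_m$ that are monotone on $\mathbb R^d_{\ge0}$. Its function class and geometric ratio are
$$\mathcal F_{\rm sum}=\Big\{\sum_{j=1}^mf_j:\ f_j\in\mathcal F_{\gamma,N_j^\sigma}\Big\},\qquad
\kappa(\mathcal K)=\min_j\frac{\min_{x\in\mathcal K^*}N_j(x)}{\max_{x,y\in\mathcal K}N_j(x\vee y)}.$$
A *weighted $\ell_1$ norm* has the form $N(x)=\langle a,x\rangle$ on $\mathbb R^d_{\geq 0}$, with all $a_i>0$.

**Example 1 (Several audiences).** Let $N_j(x)=\langle a_j,x\rangle$ be the exposure of audience $j$. Let its response be the S-shaped function $f_j(x)=\int_0^{N_j(x)}t^\sigma e^{-M_jt}\,dt$, with $M_j>0$. Since $\nabla f_j/N_j^\sigma$ is nonincreasing, [10, Theorem 2] gives $f_j\in\mathcal F_{1,N_j^\sigma}$. The total response belongs to $\mathcal F_{\rm sum}$.

**Relation to Existing Guarantees.** Corollary 2 of [10] gives (4) on $\mathcal K^*$ for each summand, with $h=\mathrm{Id}$, $\beta=1$, and constant (1) at $\kappa=\kappa(\mathcal K)$. These inequalities can be added, so (1) is attainable for $\mathcal F_{\rm sum}$ with an oracle for each summand. The product scaling needs only an oracle for the sum. Its guarantee is $1-\exp(-\gamma\kappa^{m\sigma}/(m\sigma+1))$.

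Our hard functions are built from the following products.

**Lemma 1.** *Let $N$ be a weighted $\ell_1$ norm, and let $\phi:[0,\infty)\to(0,\infty)$ be $C^1$, concave and nondecreasing. If $g\in\mathcal F_\gamma$, then $\phi(N)^\sigma g\in\mathcal F_{\gamma,N^\sigma}$.*

*Proof.* Put $\xi=\phi(N)^\sigma$. The product $\xi g$ is nonnegative, monotone and $C^1$. Fix $y\ge x\ne0$. Use subscripts $0$ and $1$ for evaluation at $x$ and $y$, and primes for derivatives in the direction $y-x$.

Since $\phi(t)/t$ is nonincreasing, $\xi_1/\xi_0\le N(y)^\sigma/N(x)^\sigma$. The function $1/\xi$ is convex, and its tangent inequalities at $x$ and $y$ give
$$\frac{\xi_0}{\xi_1}\xi_1'\le\xi_1-\xi_0\le\frac{\xi_1}{\xi_0}\xi_0'.$$
We also have $\gamma g_1'\le g_1-g_0\le g_0'/\gamma$. Hence
$$\begin{aligned}
\xi_1g_1-\xi_0g_0&=\xi_1(g_1-g_0)+g_0(\xi_1-\xi_0)\le\frac{\xi_1}{\gamma\xi_0}(\xi_0g_0'+\xi_0'g_0),\\
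\xi_1g_1-\xi_0g_0&=\xi_0(g_1-g_0)+g_1(\xi_1-\xi_0)\ge\frac{\gamma\xi_0}{\xi_1}(\xi_1g_1'+\xi_1'g_1).
\end{aligned}$$
These inequalities imply (3). ∎

## 4 The Geometric Ratio is Necessary

**Definition 2.** An instance *limits $Q$ queries to coefficient $\alpha$* if there is a finite family $\mathcal H\subseteq\mathcal F_{\rm sum}$ such that:

1. every $f\in\mathcal H$ has $\mathrm{OPT}(f)\ge1$ and $\|\nabla f\|\le m^4$;
2. for every algorithm making at most $Q$ queries, its output $\hat x\in\mathcal K$ satisfies $\mathbb Ef(\hat x)\le\alpha\,\mathrm{OPT}(f)$ for some $f\in\mathcal H$.

**Theorem 1.** *Fix $\sigma>0$, $\gamma\in(0,1]$ and an integer $\tau\ge1$. For all sufficiently large $m$ and all $\kappa\in[0,1/4]$, the following hold. Each instance has weighted $\ell_1$ norms, dimension $d\le10m^5$, and a down-closed polytope $\mathcal K$ with $\kappa(\mathcal K)\ge\kappa$.*

*(i) Some instance limits $m^\tau$ queries to coefficient $C_{\sigma,\tau}\,\gamma\,\mu(\kappa,m)$. If $\sigma<1$, then $\mathcal K$ can be the independence polytope of a uniform matroid.*

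*(ii) For every $1\le Q\le e^{m/2}$, some instance over a uniform matroid limits $Q$ queries to coefficient $C_\sigma\gamma\big(\kappa^\sigma+m^{-\nu}\ln(mQ)\big)$.*

The proof uses a random set of summands that no fixed allocation serves well. The next lemma, proved in Appendix B, supplies such a set.

**Lemma 2.** *Fix $\sigma>0$ and an integer $\tau\ge1$, and let $m$ be sufficiently large. There are integers $k,q\le m$ with $m^\nu/4\le k\le q^{\bar\sigma}$ for which the following holds. Put $\mathcal P_0=\{u\in[0,1]^m:\|u\|_1\le2k\}$. In each case below, there are a down-closed polytope $\mathcal P\subseteq\mathcal P_0$ and a random $k$-set $J\subseteq[m]$ with $\mathbf 1_J\in\mathcal P$ and*
$$\Pr\Big[\sum_{j\in J}u_j^{\bar\sigma}>L\Big]\le p\qquad\text{for every }u\in\mathcal P.\tag{5}$$

*(a) For any $\sigma$ and any $L\ge1$: $\mathcal P=\mathcal P_0$ and $p=e^{4-L}$.*

*(b) For $\sigma<1$: $\mathcal P=\mathcal P_0$, $L=5+6\tau/(1-\sigma)$ and $p=m^{-\tau}$.*

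*(c) For $\sigma\ge1$: $L=3\tau+1$ and $p=m^{-\tau}$.*

The hard objective contains the product of two hidden quantities. One measures how well the summands in $J$ are served, and the other is the mass on a hidden set $S$. A member of $\mathcal F_1$ cancels this product exactly wherever both are small.

*Proof of Theorem 1.* We write $C$ for constants that depend only on $\sigma$. Since $m^{-\sigma}\le m^{-\nu}$, we may replace $\kappa$ by $\max\{\kappa,1/m\}$. Take $k,\mathcal P,J,L,p$ from Lemma 2, with $1\le L\le m$. The case of the lemma is chosen at the end.

*The instance.* Put $b=2m^3$ and $\rho=kb$. The coordinates form blocks $V_1,\dots,V_m$ of size $b$ and a block $V_0$ made of $\rho$ groups of size $4m$. Thus $d\le10m^5$. For $j\in[m]$, let $\bar x_j=x(V_j)/b$, and define
$$\mathcal K=\{x\in[0,1]^d:\ \|x\|_1\le2\rho,\ \bar x\in\mathcal P\},\qquad N_j(x)=\bar x_j+\kappa\|x\|_1/\rho.$$
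If $\mathcal P=\mathcal P_0$, the condition on $\bar x$ is redundant. Then $\mathcal K$ is the polytope of the uniform matroid of rank $2\rho$.

Every maximal point has $\|x\|_1=2\rho$, since otherwise a coordinate in $V_0$ could be increased. Hence $N_j\ge2\kappa$ on $\mathcal K^*$. Also $N_j(x\vee y)\le1+4\kappa\le2$ for $x,y\in\mathcal K$. Therefore $\kappa(\mathcal K)\ge\kappa$.

*Three functions of one variable.* Fix a smooth, concave, nondecreasing $c:[0,\infty)\to[0,2]$ with $c(t)=t$ for $t\le1$ and $c(t)=2$ for $t\ge3$. For $a>0$, put $c_a(t)=a\,c(t/a)$. Then $c_a(t)=t$ on $[0,a]$, $c_a(t)\le\min\{t,2a\}$, and $0\le c_a'\le1$. Define
$$\psi(t)=(\kappa+c(t))^\sigma,\qquad\omega(t)=\psi(0)+\int_0^3\min\{t,s\}\,|\psi''(s)|\,ds.$$
Since $\psi$ is constant on $[3,\infty)$,
$$\omega'(t)=\int_t^\infty|\psi''(s)|\,ds\ge\psi'(t)\ge0,\qquad\omega''=-|\psi''|,\qquad\omega\ge\psi.\tag{6}$$
Differentiation gives $|\psi''(s)|\le C(\kappa+c(s))^{\sigma-2}$. So $s|\psi''(s)|$ is at most $C(\kappa+s)^{\sigma-1}$ on $[0,1]$ and at most $C$ on $[1,3]$. Integrating gives $\omega\le C$. From $\kappa\ge1/m$ we also get $\psi'\le Cm$ and $\omega'\le Cm^2$.

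*The hard functions.* Independently of $J$, let $S$ contain one independent uniform coordinate from each group of $V_0$. Define
$$X=\sum_{j\in J}\psi(N_j),\qquad\Omega=\sum_{j=1}^m\omega(N_j),\qquad W=\frac{x(S)}\rho,\qquad\overline W=\frac{x(V_0\setminus S)}\rho.$$
With $A=6^\sigma(k\kappa^\sigma+L)$ and $\delta=1/m$, put
$$\begin{aligned}
H&=\big(2A-c_A(X)\big)c_\delta(W)+2\delta\big(c_A(X)+\Omega-X\big)+2A\overline W,\\
f&=X\cdot\big(W-(1-\gamma)c_\delta(W)\big)+\gamma H.
\end{aligned}\tag{7}$$
The family $\mathcal H$ consists of these functions as $(J,S)$ varies.

*Membership in $\mathcal F_{\rm sum}$.* The map $t\mapsto t-(1-\gamma)c_\delta(t)$ vanishes at $0$ and has slope in $[\gamma,1]$. Its composition with the linear form $W$ therefore lies in $\mathcal F_\gamma$. By Lemma 1, the first term of $f$ lies in $\mathcal F_{\rm sum}$. It remains to show $H\in\mathcal F_1$, since $\gamma H$ can then be added to any summand.

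Differentiate along a nonnegative direction. The forms $N_j$ are linear, so (6) gives
$$\Omega\ge X,\qquad\Omega'\ge X'\ge0,\qquad\Omega''\le-|X''|.$$
In particular $H\ge0$. In the next two displays, $c_A$ and its derivatives are evaluated at $X$, and $c_\delta$ and its derivatives at $W$. First,
$$H'=(2A-c_A)c_\delta'W'+(2\delta-c_\delta)c_A'X'+2\delta(\Omega'-X')+2A\overline W{}'\ge0.$$
Second,
$$\begin{aligned}
H''={}&(2A-c_A)c_\delta''(W')^2+(2\delta-c_\delta)c_A''(X')^2-2c_A'c_\delta'X'W'\\
&+\big((2\delta-c_\delta)c_A'-2\delta\big)X''+2\delta\Omega''.
\end{aligned}$$
Each term on the first line is nonpositive. The coefficient of $X''$ lies in $[-2\delta,0]$, so the second line is at most $2\delta(|X''|+\Omega'')\le0$. Thus $H\in\mathcal F_1$.

*The optimum and the gradient.* The indicator of $S\cup\bigcup_{j\in J}V_j$ is feasible. There $X\ge k$ and $W=1$, so
$$\mathrm{OPT}(f)\ge k(1-2\delta)\ge k/2\ge1.\tag{8}$$
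The forms $N_j,W,\overline W$ have gradients of norm at most $2$, and $X,A\le Cm$. With the bounds on $\psi'$ and $\omega'$, this gives $\|\nabla f\|\le Cm^2\le m^4$.

*A fixed query reveals nothing.* On the relatively open set $\{X<A,\ W<\delta\}$, both caps are the identity. The terms $XW$ in (7) cancel, and $f$ coincides with
$$f^0=2\gamma\big(A\,x(V_0)/\rho+\delta\Omega\big).$$
This function does not depend on $(J,S)$, and on $\mathcal K$ it satisfies
$$f^0\le2\gamma(2A+C).\tag{9}$$

Fix $x\in\mathcal K$. Since $\kappa+N_j(x)\le3\kappa+\bar x_j$,
$$X(x)\le6^\sigma k\kappa^\sigma+2^\sigma\sum_{j\in J}\bar x_j^{\bar\sigma}.\tag{10}$$
By (5), $\Pr[X(x)\ge A]\le p$. The variable $W(x)$ is an average of $\rho$ independent variables in $[0,1]$, with mean $x(V_0)/(4m\rho)\le\delta/2$. Hoeffding's inequality gives $\Pr[W(x)\ge\delta]\le e^{-\rho\delta^2/2}\le e^{-m}$. Hence $f=f^0$ near $x$, except with probability $p+e^{-m}$.

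*Adaptive queries.* Fix the algorithm's random bits and answer its first $Q$ queries according to $f^0$. This determines at most $Q+1$ points, including the output, independently of $(J,S)$. If $f=f^0$ near all of them, the run on $f$ is identical. By (8) and (9),
$$\mathbb E_{J,S}\frac{f(\hat x)}{\mathrm{OPT}(f)}\le C\gamma\big(\kappa^\sigma+Lm^{-\nu}\big)+(Q+1)(p+e^{-m}).$$
Averaging over the random bits shows that this bound holds for some fixed $f\in\mathcal H$.

For (i), use case (b) or (c) of Lemma 2 with exponent $\tau+2$. For (ii), use case (a) with $L=4+\ln(m^2Q)$. In both cases, for large $m$, we have $L\le m$ and the last term is at most $3/m^2\le\gamma m^{-\nu}$. ∎

**Remark 1.** By the normalization in Definition 2, the theorem covers algorithms with additive error $\epsilon$ and $\mathrm{poly}(m,d,B/\epsilon)$ queries: take $\epsilon=\gamma/m$. It also covers online algorithms with polynomially many queries and $\alpha$-regret $\mathrm{poly}(m,d,B)\,T^{1-\Omega(1)}$. Run such an algorithm on a constant sequence and return a random action.

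## 5 Main Algorithm

We run one linear learner from each of $O(m)$ starting points, called *anchors*. For an anchor $u\in\mathcal K\setminus\{0\}$, define
$$h_u(x)=\frac{u+x}2,\qquad\mathfrak g_u(f,x)=\int_0^1\nabla f(h_u(rx))\,dr,\qquad\lambda_j(u,y)=\Big(1+\frac{2N_j(y)}{N_j(u)}\Big)^{-\sigma}.$$
The next lemma combines the jump start of [4] with the argument of [10, Theorem 4]. Its surrogate has constant weights, so it can be estimated from an oracle for the sum.

**Lemma 3.** *For $f=\sum_jf_j\in\mathcal F_{\rm sum}$ and $x,y\in\mathcal K$,*
$$\langle\mathfrak g_u(f,x),y-x\rangle\ge\gamma\sum_j\lambda_j(u,y)f_j(y)-3f(h_u(x)).$$

*Proof.* Let $z=h_u(rx)$ with $r\in[0,1]$. We have $N_j(z)\ge N_j(u)/2$ and $N_j(z\vee y)\le N_j(z)+N_j(y)$. Hence $N_j(z)^\sigma/N_j(z\vee y)^\sigma\ge\lambda_j(u,y)$. Monotonicity and (3) give
$$\begin{aligned}
\langle\nabla f_j(z),y\rangle&\ge\langle\nabla f_j(z),z\vee y-z\rangle\ge\gamma\lambda_j(u,y)\big(f_j(z\vee y)-f_j(z)\big)\\
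&\ge\gamma\lambda_j(u,y)f_j(y)-f_j(h_u(x)).
\end{aligned}$$
Sum over $j$ and integrate over $r$. Then subtract $\langle\mathfrak g_u(f,x),x\rangle=2f(h_u(x))-2f(u/2)\le2f(h_u(x))$. ∎

For a finite set $U$ of anchors, a comparator $y\in\mathcal K$ and weights $w\in\mathbb R^m_{\ge0}$, put
$$\Lambda_U(y,w)=\max_{u\in U}\sum_j\lambda_j(u,y)w_j.$$
To choose $U$, we regard the norms as voters and the feasible points as candidates, and we use a stable lottery in the sense of Cheng et al. [2].

**Lemma 4.** *There is a random set $U$ of at most $2m+1$ anchors, whose law depends only on the instance and $\sigma$, such that for all $y$ and $w$,*
$$\mathbb E\,\Lambda_U(y,w)\ge\frac{\mu(\kappa(\mathcal K),m)}{2\cdot5^\sigma}\sum_jw_j.$$

*Proof.* *A stable lottery.* For $z\in\mathcal K\setminus\{0\}$, the open sets $\{y:N_j(y)<2N_j(z)\text{ for all }j\}$ cover $\mathcal K$. Let $\mathcal C$ index a finite subcover, and put $s=\lfloor m^{1/(1+\bar\sigma)}\rfloor$. For $u_1,\dots,u_s,z\in\mathcal C$, define
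$$E=\{j:N_j(z)>\max_iN_j(u_i)\}.$$
Suppose $z$ is drawn from any distribution, and $u_1,\dots,u_s$ are independent copies of it. By symmetry, each $j$ belongs to $E$ with probability at most $1/(s+1)$. The minimax theorem for finite games therefore gives one law for $(u_1,\dots,u_s)$ such that
$$\mathbb E|E|\le\frac m{s+1}\le m^\nu\qquad\text{for every }z\in\mathcal C.$$

*The anchors.* Draw $(u_1,\dots,u_s)$ from this law, and let $\bar u$ be their average. For each $j$, let $v_j$ be a maximal point of $\mathcal K$ that maximizes $N_j$. Put $U=\{u_1,\dots,u_s,\bar u,v_1,\dots,v_m\}$.

*The bound in terms of $m$.* Fix $y,w$ and write $\Lambda=\Lambda_U(y,w)$. Choose $z\in\mathcal C$ with $N_j(y)\le2N_j(z)$ for all $j$. If $j\notin E$, some $i$ satisfies
$$N_j(y)\le2N_j(u_i)\le2sN_j(\bar u).$$
Thus $\lambda_j(u_i,y)\ge5^{-\sigma}$ and $\lambda_j(\bar u,y)\ge(5s)^{-\sigma}$. Using either the $s$ anchors $u_i$ or their average, we obtain
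$$\sum_{j\notin E}w_j\le5^\sigma\min\{s,s^\sigma\}\Lambda\le5^\sigma m^\nu\Lambda.$$
For $j\in E$, the anchor $v_j$ gives $w_j\le3^\sigma\Lambda$. Therefore
$$\Lambda\ge\frac{\sum_jw_j}{5^\sigma(m^\nu+|E|)},$$
and Jensen's inequality gives the term $m^{-\nu}$ of the claim.

*The bound in terms of $\kappa$.* Since $v_1\in\mathcal K^*$, we have $N_j(v_1)\ge\kappa(\mathcal K)N_j(y)$ for every $j$. Hence $\Lambda\ge(\kappa(\mathcal K)/3)^\sigma\sum_jw_j$. ∎

The term $\min\{s,s^\sigma\}$ explains the change at $\sigma=1$. Below it, averaging the sampled points is better. Above it, trying them separately is better.

> **Algorithm 1: Anchored Online Gradient Ascent**
>
> **Input:** anchors $U$ with $n=|U|$, and step sizes $\eta=D/(B\sqrt{2nT})$ and $\eta'=1/(nBD\sqrt T)$.
>
> Start with any points $x^u_1\in\mathcal K$, for $u\in U$, and any distribution $\pi_1$ on $U$. For $t=1,\dots,T$:
>
> 1. **Play** $h_u(x_t^u)$ with $u\sim\pi_t$.
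> 2. **Sample** a uniform $v\in U$, a uniform $Z\in[0,1]$ and a fair coin. Set all $g^u_t\in\mathbb R^d$ and $\ell_t\in\mathbb R^U$ to zero.
> 3. **Query.** On heads, get a stochastic gradient $o$ at $h_v(Zx^v_t)$ and set $g_t^v=2n\,o$. On tails, get one at $Zh_v(x_t^v)$ and set $\ell_t(v)=2n\langle o,h_v(x_t^v)\rangle$.
> 4. **Update.** Project each $x_t^u+\eta g_t^u$ onto $\mathcal K$ to get $x^u_{t+1}$. Project $\pi_t+\eta'\ell_t$ onto the simplex to get $\pi_{t+1}$.

**Theorem 2.** *With the anchors of Lemma 4, Algorithm 1 makes one feasible query per round and has $\alpha$-regret at most $9mBD\sqrt T$ on $\mathcal F_{\rm sum}$, where*
$$\alpha=\frac{\gamma}{6\cdot5^\sigma}\,\mu(\kappa(\mathcal K),m).$$
*Offline, $\lceil(9mBD/\epsilon)^2\rceil$ queries give a point with expected value at least $\alpha\,\mathrm{OPT}(f)-\epsilon$.*

The proof is in Appendix C. Theorems 1 and 2 together establish the order (2).

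Lemma 4 makes no queries to the objective, but we do not bound the time needed to sample its anchors. The next proposition, also proved in Appendix C, gives an efficient substitute. It has the optimal exponent $\nu$ whenever $\sigma\le1$.

**Proposition 1.** *For weighted $\ell_1$ norms, $O(m\log(2m))$ linear optimizations over $\mathcal K$ produce $m+1$ anchors for which Theorem 2 holds with*
$$\alpha=\frac{\gamma}{3\cdot5^\sigma}\max\{\kappa(\mathcal K)^\sigma,\ m^{-\sigma/(1+\sigma)}\}.$$

## 6 Results for Other Settings

**Oracles for the summands.** Theorem 1 uses cancellation between summands and restricts queries to $\mathcal K$. Over general polytopes neither feature is needed, as we prove in Appendix D.

**Theorem 3.** *Fix $\sigma>0$ and an integer $\tau\ge1$. For all sufficiently large $m$ and all $\kappa\in[0,1/4]$, there is an instance with weighted $\ell_1$ norms, $d\le2m^4$ and $\kappa(\mathcal K)\ge\kappa$ that limits $m^\tau$ queries to coefficient $C_{\sigma,\tau}\,\mu(\kappa,m)$. This holds for every $\gamma$, even if a query may be any point of $[0,1]^d$ and returns the values and gradients of all $m$ summands.*

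The polytope here depends on $\tau$, as does the one in Theorem 1(i) for $\sigma\ge1$. The query budget is measured against $m$ and $d$, and not against the length of a description of $\mathcal K$.

**Oracles for the feasible set.** For $\sigma>1$, the exponent $1/2$ requires more access to $\mathcal K$ than polynomially many calls to the usual set oracles. In that model, the dependence on $m$ in Proposition 1 is optimal up to logarithms. The proof is in Appendix E.

**Proposition 2.** *Fix $\sigma>0$ and let $d=m$ be sufficiently large. There are weighted $\ell_1$ norms and a known $f\in\mathcal F_{\rm sum}$ with the following property. Every algorithm that accesses $\mathcal K$ through at most $Q\ge1$ separation, projection or linear optimization calls has coefficient at most*
$$C_\sigma m^{-\sigma/(1+\sigma)}\ln^{1+\sigma}(mQ)$$
*on some down-closed polytope with valid oracles. Infeasible outputs count as zero.*

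**Upper-linearization.** Algorithm 1 learns which anchor to use. A single map $h$ cannot replace this step.

**Proposition 3.** *Every $\mathcal F_{\rm sum}$ is upper-linearizable with constant $\gamma3^{-\sigma-1}\max\{\kappa(\mathcal K),1/m\}^\sigma$. Conversely, for every $m$ and $\kappa\in(0,1/4]$, there is an instance with $\kappa(\mathcal K)\ge\kappa$ on which (4) forces $\alpha\le(3\kappa+1/m)^\sigma$. This holds even if (4) is required only for $x,y\in\mathcal K^*$.*

*Proof.* The average $u$ of the points $v_1,\dots,v_m$ of Lemma 4 lies in $\mathcal K^*$. It satisfies $N_j(u)\ge\max\{\kappa(\mathcal K),1/m\}N_j(y)$ for all $j$ and $y\in\mathcal K$. Lemma 3 gives the first claim.

For the converse, let $\mathcal K=\{x\in\mathbb R^m_{\ge0}:\|x\|_1\le1\}$ and $N_j(x)=x_j+2\kappa\|x\|_1$. Then $\kappa(\mathcal K)\ge2\kappa/(1+4\kappa)\ge\kappa$. Put $z=h(\mathbf 1/m)$ and choose $j$ with $z_j\le1/m$. By Lemma 1, $f(x)=x_j(\kappa+N_j(x))^\sigma$ belongs to the class. Average (4) at $x=\mathbf 1/m$ over the unit vectors $y=e_1,\dots,e_m$. The right side vanishes, and $f(e_j)\ge1$. Hence $\alpha/m\le f(z)\le(3\kappa+1/m)^\sigma/m$. ∎

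## 7 Conclusion

For sums of $m$ up-concave functions with norm-power scalings, the optimal coefficient has order $\gamma\max\{\kappa^\sigma,m^{-\nu}\}$. The geometric factor of [10] is thus unavoidable for large $m$. For smaller $m$, the optimum is attained by learning among several linearizations. Over matroids, we have not settled the logarithmic factor for $\sigma\ge1$, the power of summand oracles, or whether exponent $1/2$ is attainable in polynomial time for $\sigma>1$.

## Appendix A. Related Work

**Up-concave and OSS maximization.** The closest work is [10], which supplies the class, the geometric ratio and the product rule for scalings. Using the jump start of [4] with the individual maximizers $v_j$, or with their average, gives order $\gamma m^{-\min\{\sigma,1\}}$. Theorem 2 improves this exponent for every $\sigma$. For constant scalings, [11] proves that $1-e^{-\gamma}$ is optimal. That bound also applies to our class, and we know of no earlier unconditional bound for it that decreases with $m$.

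**Sums of tractable functions.** Udell and Boyd [13] study explicit sums of sigmoids by branch and bound. Pedramfar et al. [12] show that sums of tilted convex losses cause a constant-factor gap between offline and online optimization, assuming $\mathrm{NP}\ne\mathrm{RP}$. For $\sigma=1$, Lemma 1 shows that our classes approximate every quadratic form with nonnegative coefficients. This relates them to densest $k$-subgraph, whose known hardness is conditional [4, 5].

**Oracle lower bounds.** Hiding a random set behind exact agreement with a reference function is a standard method [6, 7, 14]. What is new here are the functions that achieve this agreement inside $\mathcal F_{\rm sum}$, in (7) and in Appendix D. Lemma 2(c) uses the polynomial designs of [8]. Proposition 2 adapts the hidden-point argument for norm maximization over oracle-presented bodies [1] to down-closed sets.

**Social choice.** The minimax argument in Lemma 4 is due to [2]. Ebadian et al. [3] combined stable lotteries with uniform choice to obtain square-root distortion in voting, and our choice of anchors follows a similar balance. The extra anchor in Proposition 1 is an approximately proportionally fair point, found by increasing the Nash welfare.

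## Appendix B. Proof of Lemma 2

By Bertrand's postulate, there is a prime $q$ with $\frac12m^{1/(1+\bar\sigma)}\le q\le m^{1/(1+\bar\sigma)}$. Put $k=\lfloor q^{\bar\sigma}\rfloor$. Then $kq\le m$, $k\ge m^\nu/4$, and $q\ge m^{1/3}$ for large $m$. Identify $[k]\times\mathbb F_q$ with a subset $I$ of $[m]$. Write $Y=\sum_{j\in J}u_j^{\bar\sigma}$.

*Case (a).* Let $J$ be the graph of a uniformly random map $[k]\to\mathbb F_q$. For $u\in\mathcal P_0$, concavity gives $\sum_{j\in I}u_j^{\bar\sigma}\le kq(2/q)^{\bar\sigma}\le2q$. By independence and $\ln(1+t)\le t$, every $\lambda>0$ satisfies
$$\ln\mathbb Ee^{\lambda Y}\le\frac1q\sum_{j\in I}\big(e^{\lambda u_j^{\bar\sigma}}-1\big).\tag{11}$$
Since $e^t-1\le2t$ on $[0,1]$, the right side is at most $4$ for $\lambda=1$. Markov's inequality proves (a).

*Case (b).* Use the same $J$ and take $\lambda=\frac{1-\sigma}2\ln q$. The indices with $\lambda u_j^\sigma\le1$ contribute at most $4\lambda$ to (11). Every other index has $u_j>\lambda^{-1/\sigma}$, so there are at most $2k\lambda^{1/\sigma}$ of them. For large $m$, they contribute at most
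$$2\lambda^{1/\sigma}q^{\sigma-1}e^\lambda=2\lambda^{1/\sigma}e^{-\lambda}\le\lambda.$$
Hence $\Pr[Y>L]\le e^{-\lambda(L-5)}=q^{-3\tau}\le m^{-\tau}$.

*Case (c).* Now $k=q$, and $q>L$ for large $m$. Identify $[k]$ with $\mathbb F_q$. Let $J$ be uniform among the $q^L$ graphs of polynomials of degree less than $L$. Let $\mathcal P$ be the down-closure of the convex hull of their indicators.

For $u\in\mathcal P$, choose a probability vector $\pi$ with $u\le\sum_{J'}\pi_{J'}\mathbf 1_{J'}$. Distinct graphs share at most $L-1$ points, so $Y\le k\pi_J+L-1$. Thus $Y>L$ requires $\pi_J>1/k$, which holds for fewer than $k$ graphs. Its probability is at most $q^{1-L}\le m^{-\tau}$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* All actions and queries are feasible, because $\mathcal K$ is convex and contains $0$. Let $y$ be the best fixed comparator. Fix decompositions $f^t=\sum_jf_j^t$ and put $w_j=\sum_tf_j^t(y)$. Condition on $U$, and let $u$ attain $\Lambda_U(y,w)$. Since the adversary is oblivious, $u$ is determined before the first round.

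We use the bound of Zinkevich [15]. On a convex set of diameter $D$, projected gradient ascent with step $\eta$ and arbitrary vectors $g_t$ satisfies, for every feasible $y$,
$$\sum_t\langle g_t,y-x_t\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.\tag{12}$$

*The learner at $u$.* Given the past, $g_t^u$ has mean $\mathfrak g_u(f^t,x_t^u)$ and second moment at most $2nB^2$. Lemma 3 and (12) give
$$3\,\mathbb E\sum_tf^t(h_u(x_t^u))\ge\gamma\Lambda_U(y,w)-BD\sqrt{2nT}.$$

*The choice among anchors.* Given the past, the $v$-th coordinate of $\ell_t$ has mean $f^t(h_v(x_t^v))-f^t(0)$, by the fundamental theorem of calculus. The second moment of $\ell_t$ is at most $2n^2B^2D^2$. Apply (12) on the simplex, whose diameter is at most $\sqrt2$, with the comparator concentrated at $u$. The terms $f^t(0)$ cancel, so the actions $z_t$ satisfy
$$\mathbb E\sum_tf^t(z_t)\ge\mathbb E\sum_tf^t(h_u(x_t^u))-2nBD\sqrt T.$$

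*The total reward.* Given $U$, the expected reward is at least $\frac\gamma3\Lambda_U(y,w)-3nBD\sqrt T$. Take expectations over $U$ and use Lemma 4 and $n\le3m$. For the offline claim, let every $f^t$ equal $f$ and return a uniformly random action. ∎

*Proof of Proposition 1.* *Finding the anchors.* Compute a maximizer $v_j$ of each $N_j$. These points are maximal, because all weights are positive. Start with their average $u$. The potential $\sum_j\ln N_j(u)$ is then within $m\ln m$ of its maximum over $\mathcal K$.

One linear optimization finds $y\in\mathcal K$ maximizing $\sum_jt_j$, where $t_j=N_j(y)/N_j(u)$. If this sum exceeds $2m$, replace $u$ by $(2mu+y)/(2m+1)$. The potential increases by
$$\sum_j\ln\Big(1+\frac{t_j}{2m}\Big)-m\ln\Big(1+\frac1{2m}\Big)\ge\ln2-\frac12>\frac16.$$
After at most $6m\ln m$ replacements, $\sum_jN_j(y)/N_j(u)\le2m$ for every $y\in\mathcal K$. Take $U=\{u,v_1,\dots,v_m\}$.

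*Their guarantee.* Normalize $\sum_jw_j=1$, and let $w^*=\max_jw_j\ge1/m$. The anchors $v_j$ give $\Lambda_U\ge3^{-\sigma}w^*$. By Jensen's inequality, the anchor $u$ gives
$$\Lambda_U\ge\Big(1+2\sum_jw_j\frac{N_j(y)}{N_j(u)}\Big)^{-\sigma}\ge(5mw^*)^{-\sigma}.$$
Use the first bound if $w^*\ge m^{-\sigma/(1+\sigma)}$ and the second otherwise. In both cases $\Lambda_U\ge5^{-\sigma}m^{-\sigma/(1+\sigma)}$. As in Lemma 4, $\Lambda_U\ge(\kappa(\mathcal K)/3)^\sigma$. The proof of Theorem 2 now applies. ∎

## Appendix D. Proof of Theorem 3

It suffices to treat $\gamma=1$ and $\kappa\ge1/m$. We reuse $c_a$ and $\psi$ from Section 4. Take $k,q,\mathcal P,L$ and the law of $J$ from case (b) or (c) of Lemma 2, with exponent $\tau+8$.

*A family of hidden sets.* Put $n=m^3$ and $M=m^{\tau+6}$, and split $[n]$ into $m$ groups of size $m^2$. Draw independent pairs $(J_i,S_i)$ for $i\in[M]$. Here $J_i$ has the law of $J$, and $S_i$ has one independent uniform element from each group. We claim that some outcome has both of the following properties.

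- **(P1)** If $w\in[0,1]^n$ has average at least $1/2$, then fewer than $n$ indices $i$ satisfy $w(S_i)\le m/4$.
- **(P2)** If $u\in\mathcal P$, then fewer than $m$ indices $i$ satisfy $\sum_{j\in J_i}u_j^{\bar\sigma}>L+1$.

For (P1), round $w$ down to multiples of $1/8$. The rounded vector has average at least $3/8$. By Hoeffding's inequality, its sum over $S_i$ is at most $m/4$ with probability at most $e^{-m/32}$. A union bound over rounded vectors and sets of $n$ indices bounds the failure probability by $(9Me^{-m/32})^n$.

For (P2), round $u$ down to multiples of $1/q$. The result stays in $\mathcal P$, and each sum decreases by at most $kq^{-\bar\sigma}\le1$. By (5), the failure probability is at most $((q+1)Mm^{-\tau-8})^m$.

Both bounds are below $1/2$ for large $m$. Fix an outcome with (P1) and (P2), and reveal it to the algorithm.

*The instance.* Write $x=(u,z^1,\dots,z^m)$ with $u\in[0,1]^m$ and $z^j\in[0,1]^n$, so that $d\le2m^4$. Let $y_i$ be the point with $u=\mathbf 1_{J_i}$, with $z^j=\mathbf 1_{S_i}$ for $j\in J_i$, and with $z^j=0$ otherwise. Each $y_i$ has $\ell_1$ norm $\rho=k(m+1)$. Let $\mathcal K$ be the down-closure of their convex hull, and put $N_j(x)=u_j+2\kappa\|x\|_1/\rho$. All maximal points have $\ell_1$ norm $\rho$, so $\kappa(\mathcal K)\ge2\kappa/(1+4\kappa)\ge\kappa$.

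*The hard functions.* Define
$$G(z)=\min_{w\in[0,1]^n}\Big\{\frac{\langle w,z\rangle}m+\frac1n\sum_{a=1}^n(1-w_a)^2\Big\}.$$
Let $G_i$ be the same minimum under the extra constraint $w(S_i)\ge m/4$. These functions are concave, monotone and nonnegative on the cube. By strong convexity in $w$, the minimizers are unique and continuous in $z$. Danskin's theorem then shows that the functions are $C^1$, with gradient equal to the minimizer divided by $m$.

Put $g=c_{1/12}(G)$ and $g_i=c_{1/12}(G_i)$. The cap equals $1/6$ on $[1/4,\infty)$. Define
$$f^0=\sum_j\psi(N_j)\,g(z^j),\qquad f^i=\sum_j\psi(N_j)\,g_i(z^j).$$
By Lemma 1, the $j$-th summand of each lies in $\mathcal F_{1,N_j^\sigma}$. Since $G_i(\mathbf 1_{S_i})\ge1/4$, we have $\mathrm{OPT}(f^i)\ge f^i(y_i)\ge k/6\ge1$. The bounds $\psi'\le Cm$, $\|\nabla N_j\|\le Cm$ and $\|\nabla g_i\|\le\sqrt m$ give $\|\nabla f^i\|\le Cm^3\le m^4$.

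*The reference function is small on $\mathcal K$.* Let $x\le\sum_i\pi_iy_i$ for a probability vector $\pi$. Restricting $w$ to $\{0,1\}^n$ gives $G(z)\le\sum_a\min\{z_a/m,1/n\}$. The right side is monotone and subadditive, so
$$g(z^j)\le\sum_{i:\,j\in J_i}\min\{\pi_i,m^{-2}\},\qquad f^0(x)\le\sum_i\min\{\pi_i,m^{-2}\}\sum_{j\in J_i}\psi(N_j(x)).$$
We have $u\in\mathcal P$. By (P2) and the estimate in (10), the inner sum is at most $6^\sigma(k\kappa^\sigma+L+1)$ for all but fewer than $m$ indices $i$. It is always at most $3^\sigma k$. Therefore
$$f^0(x)\le6^\sigma(k\kappa^\sigma+L+1)+3^\sigma.\tag{13}$$

*A query exposes few indices.* Fix $z\in[0,1]^n$. If $G(z)>1/4$, then $g_i=g=1/6$ near $z$ for every $i$, because $G_i\ge G$. Otherwise, the Cauchy–Schwarz inequality shows that the minimizer $w$ defining $G(z)$ has average at least $1/2$. By (P1), $w(S_i)>m/4$ for all but fewer than $n$ indices $i$. For each such $i$, continuity of the minimizer gives $G_i=G$ near $z$.

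Apply this to the $m$ blocks of any $x\in[0,1]^d$. Apart from at most $mn=m^4$ indices $i$, every summand of $f^i$ agrees near $x$ with the corresponding summand of $f^0$.

Now choose $i$ uniformly and use the reference run from the proof of Theorem 1. Except with probability $(m^\tau+1)m^4/M\le2/m^2$, the algorithm follows that run and its output has value at most (13). Dividing by $k/6$ proves the theorem. ∎

## Appendix E. Proof of Proposition 2

Let $N_j(x)=x_j+\|x\|_1/m$ and $f=\sum_jN_j^{1+\sigma}$. By the mean value theorem, $N_j^{1+\sigma}$ satisfies (3) with $\gamma=1$ and $\theta=N_j^\sigma$. Thus $f\in\mathcal F_{\rm sum}$.

*The feasible sets.* Put $q=\lceil m^{1/(1+\sigma)}\rceil$, $k=\lfloor m/q\rfloor$ and $L=2+\ln(m(Q+1))$. Let $J$ contain one independent uniform element from each of $k$ disjoint groups of size $q$. Let $\mathcal K_0$ be the down-closure of $\mathrm{conv}\{e_1,\dots,e_m,\mathbf 1/q\}$. Define $\mathcal K_J$ in the same way, with the additional point $\mathbf 1_J/L$.

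Since $f$ is convex and monotone, evaluating it at the generating points gives $f\le2^{2+\sigma}$ on $\mathcal K_0$. Its maximum on $\mathcal K_J$ is at least $k/L^{1+\sigma}$.

*The oracles agree.* The support function of $\mathcal K_0$ is $s(w)=\max\{\|w^+\|_\infty,\|w^+\|_1/q\}$, where $w^+=w\vee0$. That of $\mathcal K_J$ is $\max\{s(w),w^+(J)/L\}$. They agree if $w^+=0$. Otherwise, the calculation in (11) gives $\ln\mathbb Ee^{w^+(J)/s(w)}\le2$. So they differ at a fixed $w$ with probability at most $e^{2-L}$.

Fix oracles for $\mathcal K_0$, and associate a vector $w$ with each answer:

- for linear optimization, $w$ is the objective;
- for projection, $w$ is the query minus its projection;
- for separation, $w$ is the returned normal, or $0$ if the query is feasible.

The answer remains valid for $\mathcal K_J$ whenever the two support functions agree at $w$. Let the oracles for $\mathcal K_J$ return it whenever it is valid.

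*The output.* Fix the algorithm's random bits, and treat its output as one more separation query. Except with probability $(Q+1)e^{2-L}=1/m$, the runs on $\mathcal K_0$ and $\mathcal K_J$ coincide. The output is then either in $\mathcal K_0$ or infeasible for $\mathcal K_J$. The expected ratio is therefore at most $2^{2+\sigma}L^{1+\sigma}/k+1/m$. Since $k\ge m^{\sigma/(1+\sigma)}/4$ for large $m$, averaging over the random bits and fixing $J$ completes the proof. ∎
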